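# A Short Correctness Proof for the Enumeration of Rule Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hara and Ishihata (2018) showed that an $\alpha$-approximate learner can be used to list rule models in approximately descending order without skipping any substantially better model. Their proof treats the two guarantees separately and imports a completeness theorem from work on the Lasso. We prove the same theorem from scratch, for the same algorithm and under the same assumption, using one set identity and one chain of two inequalities. Completeness becomes a corollary. We also revisit their second, exact algorithm. We prove its ordering guarantee, show that its guarantee of skipping no model fails as literally stated, and prove a corrected version.

## 1 Introduction

**Background and Motivation** A dataset often admits several good rule models, and a user may wish to compare them. Hara and Ishihata (2018) produce such alternatives by rerunning a learner with some rules withheld. Their main result (their Theorem 4) says that the resulting list inherits the approximation ratio of the learner.

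The published proof has three parts. The order of the list is derived from two cases, according to whether a later model is already in the heap or only has an ancestor there. Completeness of an uninterrupted run is taken from Hara and Maehara (2017). Finally, the interrupted run is compared with the uninterrupted one, and a skipped model is shown to give a contradiction. The delicate point is that the algorithm loses nothing by omitting some branches, and this point lies inside the imported result.

**Contributions** This note contains two results.

1. We give a short, self-contained proof of the main theorem at full strength (Section 4). We track the possible *inputs* of the learner. Branching returns all of them to the heap, except for an interval on which the learner gives the model just extracted. The proof needs no search tree, no case distinction, no second run and no prior completeness theorem.
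2. We determine which models the exact algorithm lists, and prove that it is 1-correct for that family (Section 5). An example with three rules shows that the family in the original statement (their Theorem 7) must be changed.

The algorithms are those of Hara and Ishihata, and several ideas in the analysis are classical. Splitting a search space into cells kept in a priority queue is due to Murty (1968) and Lawler (1972). Keeping a queue entry for every outstanding target is also the standard argument for best-first search (Hart, Nilsson, and Raphael 1968). Condition (2) below is the approximate top-$k$ guarantee of Fagin, Lotem, and Naor (2003), required for every $k$. Approximately ordered enumeration was studied for other problems by Kimelfeld and Sagiv (2006) and Ajami and Cohen (2019). Interval partitions arising from an axiom similar to Assumption 1(ii) occur in the theory of violator spaces (Brise and Gärtner 2009).

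Lawler's theorem does not apply directly, because the learner is told only which rules are withheld. Its answer can lie outside the current cell and can recur. The closest later analysis we know is that of Kanamori et al. (2019), who apply the same scheme to support vector machines with an exact learner. They use three lemmas: a descent through the search tree, a deduction of completeness from optimality, and the two-case ordering argument. Our contribution is to apply the classical splitting to inputs, one rule at a time, so that a single invariant replaces these separate arguments.

**Settings and Notations** Let $T=\{t_1,\dots,t_J\}$ be a finite set of candidate itemsets. For $F,S\subseteq T$, define the *interval*

$$[F,S]=\{R;\ F\subseteq R\subseteq S\}.$$

A heap returns an entry of largest priority, with ties broken arbitrarily.

## 2 Preliminaries

Let $\mathcal F_T$ be the family of feasible models and $f$ a real-valued objective. Each model $m$ has a *support* $\mathrm{supp}(m)\subseteq T$, the itemsets that it uses. Learning from $S\subseteq T$ is the problem

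$$\max\{f(m);\ m\in\mathcal F_T,\ \mathrm{supp}(m)\subseteq S\}.\tag{1}$$

**Rule List** Here a model is a sequence of labelled itemsets, and the first match determines the prediction. The objective is training accuracy minus a length penalty.

**Rule Set** Here a model is a subset of $T$ with at most $I$ elements. The objective is the fraction of positive samples containing at least one of its itemsets.

The proof in Section 4 uses no special feature of either example.

## 3 Problem Formulation

A learner $\mathtt{Alg}_\alpha$, with $\alpha\in[0,1]$, maps each $S\subseteq T$ to a model feasible for (1). We use the assumption and definitions of Hara and Ishihata (2018).

**Assumption 1.** For every $S\subseteq T$, the model $m=\mathtt{Alg}_\alpha(S)$ satisfies:

(i) $f(m)\ge\alpha f(r)$ for every $r\in\mathcal F_T$ with $\mathrm{supp}(r)\subseteq S$;

(ii) $\mathtt{Alg}_\alpha(R)=m$ for every $R\in[\mathrm{supp}(m),S]$.

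**Problem 2 (Model Enumeration).** List the members of $\mathcal M_{\rm all}=\{\mathtt{Alg}_\alpha(R);\ R\subseteq T\}$ from larger to smaller objective values, without repeating a support.

By (ii), each $m\in\mathcal M_{\rm all}$ equals $\mathtt{Alg}_\alpha(\mathrm{supp}(m))$. Distinct members therefore have distinct supports.

**Definition 3 (Correctness of Enumeration).** A list $\mathcal M=(m^{(1)},m^{(2)},\dots)$ of distinct models is *$\alpha$-correct* for a family $\mathcal C$ if it has two properties.

- Necessity: $f(m^{(k)})\ge\alpha f(m^{(\ell)})$ whenever $k<\ell$.
- Sufficiency: if $r\in\mathcal C$ and $\alpha f(r)>f(m^{(k)})$ for some $k$, then $r\in\mathcal M$.

Unless another family is named, $\mathcal C=\mathcal M_{\rm all}$, as in the original definition.

For a list drawn from $\mathcal C$, these properties together are equivalent to one condition:

$$f(m^{(k)})\ge\alpha f(r)\quad\text{for all }k\text{ and all }r\in\mathcal C\setminus\{m^{(1)},\dots,m^{(k)}\}.\tag{2}$$

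For the models $r$ listed later, (2) is necessity. For those never listed, it is the contrapositive of sufficiency.

## 4 Approximate Enumeration Algorithm

Algorithm 1 stores tuples $(m,S,F)$, where $m=\mathtt{Alg}_\alpha(S)$ and the priority is $f(m)$. The stopping rule Terminate and the order of the inner loop are arbitrary.

**Algorithm 1** (Hara and Ishihata 2018)

```
1: M ← empty list; insert (Alg_α(T), T, ∅) into the heap
2: while the heap is nonempty do
3:     extract (m, S, F)
4:     if m ∉ M then append m to M
5:     if Terminate(M) then stop
6:     for each t ∈ supp(m) \ F do
7:         insert (Alg_α(S \ {t}), S \ {t}, F)
8:         F ← F ∪ {t}
```

**Correctness** We regard the tuple $(m,S,F)$ as holding the interval of inputs $[F,S]$.

**Lemma 4.** At every visit to line 2, each $R\subseteq T$ with $\mathtt{Alg}_\alpha(R)\notin\mathcal M$ lies in an interval held in the heap.

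*Proof.* Initially the heap holds $[\emptyset,T]$, which contains every $R$. An iteration takes out one interval $[F,S]$. Since a set either omits $t$ or contains it,

$$[F,S]=[F,\,S\setminus\{t\}]\ \cup\ [F\cup\{t\},\,S].\tag{3}$$

Line 7 puts the first part back into the heap, and line 8 makes the second part the current $[F,S]$. So only the final $[F,S]$ is not put back. By then $\mathrm{supp}(m)\subseteq F$, and Assumption 1(ii) gives $\mathtt{Alg}_\alpha(R)=m\in\mathcal M$ for every $R$ in that interval. □

**Theorem 5** (Hara and Ishihata 2018, Theorem 4)**.** Under Assumption 1, Algorithm 1 is $\alpha$-correct.

*Proof.* All outputs belong to $\mathcal M_{\rm all}$, so we check (2). Let $r=\mathtt{Alg}_\alpha(R)$ differ from $m^{(1)},\dots,m^{(k)}$. At the start of the iteration that appends $m^{(k)}$, Lemma 4 gives a tuple $(m,S,F)$ in the heap with $\mathrm{supp}(r)\subseteq R\subseteq S$. The heap order and Assumption 1(i) yield

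$$f(m^{(k)})\ \ge\ f(m)\ \ge\ \alpha f(r).\qquad\square$$

This completes the proof of the main theorem. The result imported by the original proof follows from the same lemma.

**Corollary 6 (Completeness).** If Terminate never holds, Algorithm 1 halts after listing all of $\mathcal M_{\rm all}$.

*Proof.* Each extracted tuple is replaced by at most $J$ tuples with strictly smaller $S$, so the heap eventually empties. By Lemma 4, no $R$ then has $\mathtt{Alg}_\alpha(R)\notin\mathcal M$. □

**Applications** An exact learner that breaks ties by a fixed order on models satisfies Assumption 1 with $\alpha=1$, so it gives a 1-correct enumeration.

For rule sets, consider the greedy learner with ties broken by index. It satisfies (ii), since deleting itemsets that it never selects changes none of its choices. It satisfies (i) with $\alpha=1-1/e$, the greedy ratio for a nondecreasing submodular function with $f(\emptyset)=0$ under a cardinality constraint (Nemhauser, Wolsey, and Fisher 1978). The enumeration is then $(1-1/e)$-correct.

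## 5 Exact Enumeration Algorithm

The second algorithm of Hara and Ishihata extends the filtered search of Chen, Chen, and Weinberger (2015). Models are now subsets of $T$, identified with their supports. Write $f(t|m)=f(m\cup\{t\})-f(m)$. The hypotheses are as follows.

A1. If $m\subseteq m'$ and $t\notin m'$, then $f(t|m)\ge f(t|m')$.

A2. Every subset of a feasible model is feasible.

**Definition 7 (Critical Admissibility).** A function $h:\mathcal F_T\to[0,\infty)$ is *critically admissible* if each $m\in\mathcal F_T$ satisfies the following.

CA1. If no $t$ has both $m\cup\{t\}\in\mathcal F_T$ and $f(t|m)>0$, then $h(m)=0$.

CA2. Otherwise, $h(m)\ge\sum_{t\in P}f(t|m)$ whenever $m\cup P\in\mathcal F_T$.

Algorithm 2 uses the priority $f(m)+h(m)$ for such an $h$. We make explicit that only feasible models enter the heap, since $h$ is defined only for them.

**Algorithm 2** (Hara and Ishihata 2018)

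```
1: M ← empty list; insert ∅ into the heap
2: while the heap is nonempty do
3:     extract m
4:     if h(m) = 0 then
5:         append m to M; if Terminate(M) then stop
6:     else for each j ≤ J exceeding every index used in m do
7:         insert m ∪ {t_j} if it is feasible
```

**Correctness** Theorem 7 of Hara and Ishihata asserts 1-correctness for $\mathcal M_{\rm all}$. Its sufficiency half does not hold for that family.

**Example 8.** Consider rule sets with $I=2$ and $t_j=\{j\}$ for $j=1,2,3$. Let the positive samples be $\{1\},\{1\},\{1\},\{2\},\{3\}$. Let the learner return the two lowest-indexed members of $S$, or $S$ itself if $|S|<2$. It satisfies Assumption 1 with $\alpha=1$, and A1 and A2 hold.

Every critically admissible $h$ is positive on the empty set and on singletons, and zero on pairs. A full run therefore lists exactly the three pairs, with values $4/5$, $4/5$ and $2/5$. The model $\{t_1\}=\mathtt{Alg}_1(\{t_1\})$ belongs to $\mathcal M_{\rm all}$ and has value $3/5>2/5$, but it is never listed.

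To correct the statement, call $r\cap\{t_1,\dots,t_j\}$, for $0\le j\le J$, a *prefix* of $r$, and put

$$\mathcal M_{\rm leaf}=\{r\in\mathcal F_T;\ h(r)=0\text{ and }h(p)>0\text{ for every prefix }p\ne r\text{ of }r\}.$$

We need the standard submodular bound behind filtered search, which the original proof also uses.

**Lemma 9.** If $p\subseteq r\in\mathcal F_T$, then $f(r)\le f(p)+h(p)$.

*Proof.* Adding the elements of $r\setminus p$ one at a time and applying A1 gives $f(r)-f(p)\le\sum_{t\in r\setminus p}f(t|p)$. If CA2 applies to $p$, this sum is at most $h(p)$. If CA1 applies, every term is nonpositive, because each $p\cup\{t\}$ is feasible by A2. □

**Theorem 10.** Algorithm 2 lists only members of $\mathcal M_{\rm leaf}$ and is 1-correct for this family. If Terminate never holds, it lists the whole family.

*Proof.* A nonempty model is inserted only when its longest proper prefix is extracted with $h>0$. Hence each model is inserted at most once, the algorithm halts, and every output is in $\mathcal M_{\rm leaf}$.

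At every visit to line 2, each unlisted $r\in\mathcal M_{\rm leaf}$ has a prefix $p$ in the heap. Indeed, $\emptyset$ is there initially, extracting a proper prefix inserts the next one (feasible by A2), and extracting $r$ lists it. Thus, if $r$ is not among the first $k$ outputs, the heap order at the extraction of $m^{(k)}$ and Lemma 9 give

$$f(m^{(k)})=f(m^{(k)})+h(m^{(k)})\ \ge\ f(p)+h(p)\ \ge\ f(r).$$

This is (2) with $\alpha=1$. The invariant also shows that no member of $\mathcal M_{\rm leaf}$ is unlisted when the heap is empty. □

Necessity does not depend on the family $\mathcal C$, so the original ordering claim holds in full. The original sufficiency claim holds whenever $\mathcal M_{\rm all}\subseteq\mathcal M_{\rm leaf}$. This inclusion is the completeness property on which its published proof relies.

## 6 Conclusion

The main theorem of Hara and Ishihata follows once each heap entry is read as an interval of inputs to the learner. Each half of their assumption is used once. Part (ii) shows that branching discards only inputs whose model is already listed, and part (i) compares every remaining model with an entry of the heap. The same criterion (2) gives the correctness of their exact algorithm for the family that it enumerates.

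## References

Ajami, Z., and Cohen, S. 2019. Enumerating minimal weight set covers. In *Proceedings of ICDE*, 518–529.

Brise, Y., and Gärtner, B. 2009. Clarkson's algorithm for violator spaces. *arXiv:0906.4706*.

Chen, W.; Chen, Y.; and Weinberger, K. 2015. Filtered search for submodular maximization with controllable approximation bounds. In *Proceedings of AISTATS*, 156–164.

Fagin, R.; Lotem, A.; and Naor, M. 2003. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences* 66(4):614–656.

Hara, S., and Ishihata, M. 2018. Approximate and exact enumeration of rule models. In *Proceedings of AAAI*, 3157–3164.

Hara, S., and Maehara, T. 2017. Enumerate Lasso solutions for feature selection. In *Proceedings of AAAI*, 1985–1991.

Hart, P. E.; Nilsson, N. J.; and Raphael, B. 1968. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics* 4(2):100–107.

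Kanamori, K.; Hara, S.; Ishihata, M.; and Arimura, H. 2019. Enumeration of distinct support vectors for interactive decision making. *arXiv:1906.01876*.

Kimelfeld, B., and Sagiv, Y. 2006. Finding and approximating top-k answers in keyword proximity search. In *Proceedings of PODS*. doi:10.1145/1142351.1142377.

Lawler, E. L. 1972. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science* 18(7):401–405.

Murty, K. G. 1968. An algorithm for ranking all the assignments in order of increasing cost. *Operations Research* 16(3):682–687.

Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14(1):265–294.
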